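# The Cost of an Uninteresting Background: Sample Complexity of Locating Salient Items in Simple Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive Saliency Sensing (CSS) finds the $k$ fractional entries of an otherwise binary vector of length $n$ from $O(k\log n)$ linear measurements, while retaining only one bit of each. We ask how many measurements can be saved by using all of their precision. For $k\le n^{1-\varepsilon}$, outliers bounded away from 0 and 1, coefficients in $[-1,1]$, and Gaussian noise of standard deviation $\sigma\le1$, we show that the optimal number is of order $k+k\log^2 n/\log(n/\sigma)$, with or without adaptivity. Thus polynomial precision, which suffices to locate the support of a sparse vector from $O(k)$ measurements, saves at most a constant factor here. If all outliers share a known value $\theta$, the answer depends on its arithmetic. At polynomial precision it is of order $k\log n$ exactly when $\theta$ is rational, and of order $k$ exactly when $\theta$ is neither rational nor a Liouville number. The lower bounds rest on an entropy growth inequality for sums that remains valid when the measurements are chosen adaptively.**

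## I. Introduction

Let $\mathbf X\in[0,1]^n$ have $k$ entries in $(0,1)$ and all others in $\{0,1\}$. Such a vector is $k$-simple in the sense of Donoho and Tanner [2]. Haupt [1] regards its fractional entries as outliers from the common set $\mathcal Z=\mathbb Z$, and calls

$$\mathrm{salsupp}(\mathbf X)=\{j: X_j\notin\mathbb Z\}$$

its salient support. His CSS procedure finds this set from $O(k\log n)$ subset sums, although the binary background may carry nearly $n$ bits.

CSS asks only whether each sum is an integer, so its sample complexity might seem to be an artifact of the decoder. A measurement of polynomial precision can carry order $\log n$ bits, and the salient support is described by $O(k\log n)$ bits. One might therefore expect $O(k)$ measurements to suffice, as they do when the background is zero. We show that they do not, and determine the tradeoff between precision and sample complexity.

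### A. Problem Statement

For $V\subset(0,1)$, let $\mathcal X(V)$ be the set of vectors with exactly $k$ entries in $V$ and all others in $\{0,1\}$. A *strategy* observes

$$Y_i=\langle \mathbf A_i,\mathbf X\rangle+\sigma\xi_i,\qquad i=1,\dots,m, \tag{1}$$

where the $\xi_i$ are iid standard Gaussian, and outputs an estimate $\widehat S$. Each row $\mathbf A_i$ has entries in a coefficient set $\mathcal C$, and may depend measurably on $Y_1,\dots,Y_{i-1}$ and on an independent random seed. Let $m^*(V)$ be the least $m$ for which some strategy has $\Pr(\widehat S=\mathrm{salsupp}(\mathbf X))\ge 2/3$ for every $\mathbf X\in\mathcal X(V)$.

### B. Assumptions

Except in Theorem 1, which concerns noiseless measurements, we assume the following.

**Assumption B1** (Normalization). *$\mathcal C=[-1,1]$ and $0<\sigma\le1$.*

**Assumption B2** (Few Outliers). *$1\le k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, and $n$ is sufficiently large in terms of the fixed parameters.*

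### C. Our Contribution

Our main result is that integer linear measurements must carry $\Omega(k\log^2(n/k))$ bits in total to locate $k$ entries equal to $1/2$, even when they are chosen adaptively. This makes CSS order-optimal for simple signals among all strategies with polynomially bounded integer coefficients. Together with matching nonadaptive constructions, it determines $m^*$ up to constants at every noise level in B1. The same method shows how $m^*$ depends on the outlier value.

### D. Relation to Existing Works

The closest work is [1], which gives the $O(k\log n)$ upper bound and no converse. Recovery of the *entire* simple or discrete-valued signal is studied in [2], [3] using convex programs, and in [4] using lattice reduction at very small noise. Arguments based on Fano's inequality, as in [5], [6], give a lower bound of order $k\log n/\log(n/\sigma)$ in our model. At polynomial precision this is only $\Omega(k)$, and we know of no stronger earlier bound.

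Lower bounds of $k\log^2(n/k)$ bits are known for one-way communication problems related to sparse recovery and sampling [7], [8], and we borrow their idea of accumulating information over many scales. Our bound, however, is false for general sketches. When the outliers equal $1/2$, the vector $2\mathbf X \bmod 2$ is $k$-sparse, so a binary syndrome of $O(k\log(n/k))$ bits locates them, as in [9]. A proof must therefore use the fact that the sums are real. Lower bounds for integer sketches are obtained in [10] by transfer from continuous inputs, but that method requires a smoothness property that the salient support lacks.

Our key inequality is in the spirit of the entropy sumset calculus [11]. The use of binary expansions to obtain logarithmic dependence on a dilation factor comes from Bukh [12] and, for entropy, from Wu, Shamai and Verdú [13]. A contrast between rational and irrational parameters was found for interference channels by Etkin and Ordentlich [14]. The entropy inequalities in these works concern independent summands, whereas adaptivity makes the measured summands dependent. Handling this is the main new step here.

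### E. A Note on Notation

Logarithms are natural, and $L=\log(n/k)$. We write $\mathbf 1_S$ for the indicator vector of $S$, $\mathbf A_{:,S}$ for the columns of $\mathbf A$ indexed by $S$, and $\|t\|_{\mathbb Z}$ for the distance from $t$ to $\mathbb Z$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

## II. Saliency Sensing at Finite Precision

The obstruction is easiest to see for outliers equal to $1/2$. Split the background as $z_1+z_2+z_3$, and note that

$$\tfrac12\mathbf 1_S+z_1+z_2+z_3=\tfrac12\big[(\mathbf 1_S+z_1+z_2)+(z_1+z_3)+(z_2+z_3)\big]. \tag{2}$$

The measurements of the three bracketed vectors determine those of the signal, hence $S$, and hence the measurements of each $z_j$. So the bracketed vectors carry more measured information than the $z_j$, by the information in $S$. But each of them resembles a background twice as dense as one $z_j$. Each doubling of the density therefore adds order $kL$ bits, and there is room for order $L$ doublings.

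For the upper bounds we form integer pools and then mix them into fewer real measurements, as in Algorithm 1.

> **Algorithm 1** Two-Layer Saliency Sensing
>
> **Input:** Value set $V$, noise level $\sigma$, integers $H,D,m$.
>
> **Pool:** Choose $\mathbf B\in\{0,\dots,H-1\}^{D\times n}$ as in Lemma 3.
>
> **Mix:** Choose $\mathbf G\in[-1,1]^{m\times D}$ as in Lemma 4 and measure with $\mathbf A=\mathbf{GB}/(DH)$. If mixing is omitted, measure with $\mathbf A=\mathbf B/H$.
>
> **Estimate:** With $\eta=2\sigma\sqrt{\log n}$, output the salient support of any $\mathbf X'\in\mathcal X(V)$ satisfying $\|\mathbf Y-\mathbf{AX}'\|_\infty\le\eta$.

### A. Theoretical Guarantees

We begin with the converse in the noiseless model of [1].

**Theorem 1.** *There are absolute constants $c_0,L_0>0$ with the following property. Let $0<p<q$ and $Q\ge1$ be integers, and let $L\ge L_0$. Suppose that a strategy with $\sigma=0$ and $\mathcal C=\{-Q,\dots,Q\}$ succeeds with probability at least $e^{-kL/16}$ on every $\mathbf X\in\mathcal X(\{p/q\})$. Then*

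$$m\log(2nQ+1)\ \ge\ c_0\,kL\,\max\Big\{1,\frac{L}{\log q}\Big\}.$$

For $q=2$, $Q=n^{O(1)}$ and $k\le n^{1-\varepsilon}$, this gives $m=\Omega(k\log n)$, even for a very small probability of success.

**Theorem 2.** *Fix $\gamma\in(0,1/2)$. Under B1–B2,*

$$m^*([\gamma,1-\gamma])\ \asymp\ k+\frac{k\log^2n}{\log(n/\sigma)},$$

*with constants depending only on $\gamma$ and $\varepsilon$.*

Thus $O(k)$ measurements suffice if and only if $\sigma\le\exp(-\Omega(\log^2n))$. With a zero background, $\sigma\le n^{-8}$ is already enough (see the remark after Lemma 4).

Recall that an irrational $\theta$ is a *Liouville number* if, for every $\omega$, there are fractions $p/q$ with $q$ arbitrarily large and $|\theta-p/q|\le q^{-\omega}$.

**Theorem 3.** *Assume B1–B2.*

*(a) If $p/q\in(0,1)$ is in lowest terms, $q\le n$, and $\sigma\le n^{-3}$, then, with constants depending only on $\varepsilon$,*

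$$m^*(\{p/q\})\ \asymp\ 1+\frac{k\log^2 n}{\log q\,\log(1/\sigma)}.$$

*(b) Fix $\theta\in(0,1)$ and $\beta>0$. Let $\sigma=n^{-\beta}$, $k=k(n)$, and $n\to\infty$. Then $m^*(\{\theta\})\asymp k\log n$ if $\theta$ is rational, and $m^*(\{\theta\})=o(k\log n)$ otherwise. Moreover, $m^*(\{\theta\})\asymp k$ if and only if $\theta$ is neither rational nor a Liouville number.*

All of the upper bounds are attained nonadaptively.

### B. Proof of Main Results

#### 1) Part 1: The noiseless converse

We first extend (2) to any rational value $\theta=p/q$.

**Lemma 1.** *For some $r$, there are an invertible matrix $\mathbf M\in\{0,1\}^{r\times r}$ with $T\le60\log q$ nonzero entries and a vector $\alpha\in\mathbb R^r$ such that $\alpha_1=p/q$ and $\sum_i\alpha_iM_{ij}=1$ for every $j$.*

*Proof.* The binary expansion of $q$ gives a set of at most $2\log_2q+1$ positive integers, containing $1$ and $q$, in which each $b\ne1$ is a sum $b'+b''$ of two possibly equal members. For each member $b$, introduce unknowns $u_b,u_b',\bar u_b$ and equations

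$$u_b+\bar u_b=1,\qquad u'_b+\bar u_b=1,\qquad u_{b'}+u'_{b''}+\bar u_b=1,$$

omitting the last when $b=1$. Together these say exactly that $u_b=u_b'=1-\bar u_b=bu_1$ for all $b$. Do the same for $p$, with unknowns $v_b,v_b',\bar v_b$. Finally add $v_1=1$ and $u_q+\bar v_p=1$, which force $qu_1=p$.

The system is square and has a unique solution. It contains at most $28\log_2q+11\le60\log q$ occurrences of unknowns. Let $\mathbf M$ be its incidence matrix, with rows indexed by unknowns and $u_1$ first, and let $\alpha$ be the solution. ∎

*A counting bound.* Put $R=m\log(2nQ+1)$. On the inputs $\theta\mathbf 1_S$, a strategy with a fixed seed sees at most $e^R$ observation sequences. Since $\binom nk\ge e^{kL}$, averaging over $S$ and the seed gives

$$R\ge\tfrac{15}{16}kL. \tag{3}$$

This proves Theorem 1 when $\log q\ge L$. Assume from now on that $\log q<L$ and $L\ge40$.

*A random signal.* Let $N=\lfloor e^{L/4}\rfloor$ and $\rho=e^{-3L/4}$, so that $N\rho\le\sqrt{k/n}\le1$. Let $\mu_t^S$ be the law on $\mathbb Z^n$ whose coordinates vanish on $S$ and are independent Poisson$(t\rho)$ elsewhere. Write $\mu_t=\mu_t^{\emptyset}$. For $|S|=k$ and $F\subseteq\mathbb Z^n$, comparing point masses gives

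$$\mu_t^S(F)\le e^{kt\rho}\mu_t(F),\qquad \mu_t^S(F)\le e^{kt\rho}\rho^{-k}\mu_t(F+\mathbf 1_S), \tag{4}$$

where the first inequality holds for $t\ge0$ and the second for $t\ge1$.

Draw a uniform $k$-set $S$ and, given $S$, independent $Z_1,\dots,Z_N\sim\mu_1^S$. Put

$$Z_U=\sum_{v\in U}Z_v,\qquad \mathbf X=\theta\mathbf 1_S+Z_{\{1,\dots,N\}}.$$

The background is binary with probability $(e^{-N\rho}(1+N\rho))^{n-k}\ge e^{-k/2}$. Let $E$ be the event that it is binary and $\widehat S=S$. By averaging, we may fix the seed so that

$$\ell:=-\log\Pr(E)\le k/2+kL/16. \tag{5}$$

The event $E$ consists of finitely many outcomes. For any real random variable $\Phi$, Jensen's inequality gives

$$\mathbb E[\Phi\mid E]\le\log\mathbb E[e^{\Phi}\mathbf 1_E]+\ell. \tag{6}$$

*Cells.* Extend the now deterministic strategy arbitrarily to all real observation histories. For $x\in\mathbb R^n$, let $\mathbf A(x)$ be the matrix it uses on input $x$, and let $K(x)=\mathbb Z^n\cap\ker\mathbf A(x)$. If $x'-x\in K(x)$, induction on the measurements shows that the runs on $x$ and $x'$ are identical.

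Fix an offset $x_0\in\mathbb R^n$ and real weights $g_1,\dots,g_h$. To a tuple $w\in(\mathbb Z^n)^h$, associate the input $x=x_0+\sum_ig_iw_i$ and the *cell*

$$(w_1+K(x))\times\dots\times(w_h+K(x)).$$

The input $x'$ of any other tuple in this cell satisfies $\mathbf A(x)x'=\mathbf A(x)x$. By the same induction, it produces the same matrix and the same output as $x$. Hence the cells partition $(\mathbb Z^n)^h$. Each cell is a product set, despite the adaptivity.

Define

$$\iota(U)=-\log\mu^S_{|U|}\big(Z_U+K(\mathbf X)\big),\qquad f(s)=\mathbb E[\iota(U)\mid E]\quad\text{for }|U|=s.$$

Both $\mathbf X$ and $E$ are invariant under permutations of the $Z_v$, so $f(s)$ does not depend on the choice of $U$. We claim that

$$0\le f(s)\le R+\ell,\qquad 1\le s\le N. \tag{7}$$

The lower bound is immediate. For the upper bound, condition on $S$ and $(Z_v)_{v\notin U}$, and use the cells with offset $\theta\mathbf 1_S+Z_{U^c}$ and the single weight 1. Then $e^{\iota(U)}$ is the reciprocal of the probability of the cell of $Z_U$. The conditional mean of $e^{\iota(U)}\mathbf 1_E$ is therefore at most the number of cells containing a binary vector $z$.

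The successive integers $\langle\mathbf A_i,z\rangle\in[-nQ,nQ]$ determine the run, because the offset is fixed, and so determine the cell. There are thus at most $e^R$ such cells, and (6) gives (7).

*Growth across scales.* Let $d_1,\dots,d_r\ge1$ be the row sums of $\mathbf M$, so that $\sum_id_i=T\ge r$.

**Lemma 2.** *If $s\ge1$ and $sT\le N$, then $\sum_{i=1}^r\big(f(d_is)-f(s)\big)\ge kL/8$.*

*Proof.* Choose disjoint $s$-sets $U_1,\dots,U_r\subseteq\{1,\dots,N\}$. Put

$$U_i'=\bigcup_{j:M_{ij}=1}U_j,\qquad \Phi=\sum_j\iota(U_j)-\sum_i\iota(U_i').$$

Write $z=(Z_{U_1},\dots,Z_{U_r})$, and let $x_0$ be the sum of the remaining $Z_v$. Given $S$ and $x_0$, the tuple $z$ has law $(\mu_s^S)^{\otimes r}$.

Consider the cells with offset $x_0+\theta\mathbf 1_S$ and all $r$ weights equal to 1. Let $\mathcal G(S,x_0)$ consist of those on which the output is $S$. The factor $\exp\sum_j\iota(U_j)$ is the reciprocal of the probability of the cell of $z$, so

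$$\mathbb E[e^\Phi\mathbf 1_E\mid S,x_0]\le\sum_{\mathcal G(S,x_0)}\ \prod_i\mu^S_{d_is}\big((\mathbf Mz)_i+K\big).$$

In each term, $K$ is the kernel belonging to the cell and $z$ is any representative. Define

$$w=\mathbf Mz+(\mathbf 1_S,0,\dots,0).$$

Apply the second inequality of (4) to the first factor, and the first inequality to the others. Since $sT\rho\le1$,

$$\mathbb E[e^\Phi\mathbf 1_E\mid S,x_0]\le e^k\rho^{-k}\sum_{\mathcal G(S,x_0)}\ \prod_i\mu_{d_is}(w_i+K). \tag{8}$$

By Lemma 1,

$$x_0+\sum_i\alpha_iw_i=x_0+\theta\mathbf 1_S+\sum_jz_j.$$

Hence $\prod_i(w_i+K)$ is a cell of a second partition, the one with offset $x_0$ and weights $\alpha$. *This partition does not depend on $S$.*

For fixed $x_0$, distinct pairs consisting of a set $S$ and a cell in $\mathcal G(S,x_0)$ give distinct cells of the second partition. Indeed, the cell of $w$ determines the matrix $\mathbf A$, the output $S$, and all $\mathbf Aw_i$. It therefore determines all $\mathbf A(\mathbf Mz)_i$. Because $\mathbf M$ is invertible over $\mathbb R$, it determines all $\mathbf Az_j$, and hence the cell of $z$.

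Consequently, the sums in (8), added over all $S$, total at most 1: their terms are probabilities of disjoint sets under the single measure $\bigotimes_i\mu_{d_is}$. By (4), the pair $(S,x_0)$ has probability at most $\binom nk^{-1}e^k\mu_{N-rs}(x_0)$. Summing first over $S$ and then over $x_0$ gives

$$\mathbb E[e^\Phi\mathbf 1_E]\le\binom nk^{-1}e^{2k}\rho^{-k}\le e^{2k-kL/4}.$$

By (5) and (6),

$$rf(s)-\sum_if(d_is)=\mathbb E[\Phi\mid E]\le \tfrac52k-\tfrac3{16}kL\le-\tfrac18kL. \qquad ∎$$

Terms with $d_i=1$ contribute nothing in Lemma 2, and $\sum_i\log d_i\le T$. So whenever $sT\le N$, some integer $d\in[2,T]$ satisfies

$$f(ds)-f(s)\ge\frac{kL}{8T}\log d.$$

Since $T\le60L$, we have $N/T\ge e^{L/8}$ if $L_0$ is large enough. Start at $s=1$ and repeatedly replace $s$ by $ds$ until $N/T<s\le N$. Then $f(s)\ge kL^2/(64T)$.

By (3) and (5) we have $\ell\le R$, so (7) gives

$$R\ge\frac{kL^2}{128\,T}\ge\frac{kL^2}{7680\log q}.$$

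This proves Theorem 1. ∎

#### 2) Part 2: Lower bounds with noise

We first show that, for an absolute constant $c_1>0$, any $\theta\in(0,1)$, and integers $0<p<q$,

$$\Big|\theta-\frac pq\Big|\le\frac{\sigma}{3n^2}\quad\Longrightarrow\quad m^*(\{\theta\})\ge\frac{c_1kL}{\log(n/\sigma)}\max\Big\{1,\frac L{\log q}\Big\}. \tag{9}$$

For $c_1\le1$ the right side is at most $kL/\log2<n$, so we need only consider a strategy with $m\le n$. Put $Q=\lceil3n^2/\sigma\rceil$.

Given $\mathbf X'\in\mathcal X(\{p/q\})$, let $\mathbf X$ be the same vector with its outliers changed to $\theta$. When the strategy requests a row $\mathbf a$, take the noiseless measurement $\langle\lfloor Q\mathbf a\rfloor,\mathbf X'\rangle$, divide it by $Q$, and add simulated noise. The mean of the answer differs from $\langle\mathbf a,\mathbf X\rangle$ by at most

$$n/Q+k|\theta-p/q|\le2\sigma/(3n).$$

Each answer is thus within total variation distance $1/(3n)$ of a true one. Coupling the runs step by step, the simulation succeeds with probability at least $1/3\ge e^{-kL/16}$. Theorem 1 and $\log(2nQ+1)\le4\log(n/\sigma)$ now give (9).

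Next we show that, however small $\sigma$ is,

$$m^*([\gamma,1-\gamma])=\Omega(k). \tag{10}$$

We may assume $1\le m\le k$ and that the output is always a $k$-set. Take a zero background, a uniform $S$, and independent uniform outlier values. Fix a seed with average success at least $2/3$. An observation sequence $y\in\mathbb R^m$ then dictates a matrix $\mathbf A=\mathbf A[y]$.

If the input instead has iid $\mathcal N(0,\tau)$ entries on a set $I$ and zeros elsewhere, let $p_{I,\tau}$ denote the density of the observations. Integrating the likelihood in (1) shows that $p_{I,\tau}(y)$ is the centered Gaussian density with covariance $\sigma^2\mathbf I+\tau\mathbf A_{:,I}\mathbf A_{:,I}^{\mathsf T}$, evaluated at $y$. The uniform density on $[\gamma,1-\gamma]$ is at most $C_\gamma=\sqrt{2\pi e}/(1-2\gamma)$ times the standard Gaussian density. Therefore

$$\tfrac23\binom nk\le C_\gamma^k\int p_{\widehat S(y),1}(y)\,dy. \tag{11}$$

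For given $y$ and $S$, choose $I\subseteq S$ indexing a maximum-volume basis among the columns of $\mathbf A_{:,S}$. Then $|I|\le m$, and Cramer's rule gives $\mathbf A_{:,S}=\mathbf A_{:,I}\mathbf C$ with all $|C_{ij}|\le1$. The covariances $\Sigma$ and $\Sigma'$ appearing in $p_{S,1}(y)$ and $p_{I,km}(y)$ thus satisfy $\Sigma\preceq\Sigma'\preceq km\Sigma$. It follows that

$$p_{S,1}(y)\le(km)^{m/2}\sum_{|I|\le m}p_{I,km}(y).$$

The integral in (11) is therefore at most $(n+1)^{2m}$. Since $\binom nk\ge n^{\varepsilon k}$, this proves (10).

#### 3) Part 3: Upper bounds

Call $\mathbf X,\mathbf X'\in\mathcal X(V)$ *rivals* if their salient supports differ. If $m\le n$, all noise terms have magnitude at most $\eta$ with probability at least $1-2/n$. Algorithm 1 therefore succeeds provided that

$$\|\mathbf A(\mathbf X-\mathbf X')\|_\infty>2\eta\quad\text{for all rivals.} \tag{12}$$

A *$\delta$-grid* is a subset of $V$ that comes within $\delta$ of every point of $V$. We always choose one with at most $1+1/\delta$ points.

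**Lemma 3.** *Let $H\ge2$ be an integer and $\kappa>0$. Suppose $\|h\theta\|_{\mathbb Z}>4\kappa$ for all $\theta\in V$ and integers $1\le h<H$. For*

$$D=\big\lfloor2k\log(3nkH/\kappa)/\log H\big\rfloor+1,$$

*some $\mathbf B\in\{0,\dots,H-1\}^{D\times n}$ satisfies $\|\mathbf B(\mathbf X-\mathbf X')\|_\infty>\kappa$ for all rivals.*

*Proof.* Draw $\mathbf B$ uniformly. Consider vectors $u,u'$ with different supports, each having exactly $k$ nonzero entries from a $\kappa/(2kH)$-grid. Pick $j$ in the support of $u$ but not of $u'$.

Given the other entries of a row $\mathbf b$, at most one value of $b_j$ gives $\|\langle\mathbf b,u-u'\rangle\|_{\mathbb Z}\le2\kappa$, since two such values would contradict the hypothesis. All rows do so with probability at most $H^{-D}$. There are at most $(3nkH/\kappa)^{2k}<H^D$ pairs, so some $\mathbf B$ avoids all of these events.

Adding binary backgrounds changes each inner product by an integer. Moving the outliers off the grid changes it by at most $\kappa$. ∎

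In particular, omitting the mixing step gives

$$m^*(V)\le D\qquad\text{if }D\le n\text{ and }\kappa/H\ge2\eta. \tag{13}$$

**Lemma 4.** *In Lemma 3, suppose also that $D,H\le n$, $\kappa\ge1/(5n)$ and $\sigma\le n^{-8}$. Let $\Gamma$ be an $\eta/(2k)$-grid. Then there is $\mathbf G\in[-1,1]^{m\times D}$ for which $\mathbf A=\mathbf{GB}/(DH)$ has entries in $[-1,1]$ and satisfies (12), with*

$$m=O\Big(1+\frac{D\log n+k\log(n|\Gamma|)}{\log(1/\sigma)}\Big).$$

*Proof.* As $\mathbf X,\mathbf X'$ range over rivals in $\mathcal X(\Gamma)$, the vector $v=\mathbf B(\mathbf X-\mathbf X')$ takes at most $J=(2nH+1)^D(n|\Gamma|)^{2k}$ values, each with $\|v\|_\infty>\kappa$. For $\mathbf g$ uniform on $[-1,1]^D$,

$$\Pr\big(|\langle\mathbf g,v\rangle|\le3DH\eta\big)\le3DH\eta/\kappa\le30n^3\sigma\sqrt{\log n}\le\sqrt\sigma.$$

Take $m=\lfloor2\log J/\log(1/\sigma)\rfloor+1$ independent rows. By the union bound, some $\mathbf G$ has $\|\mathbf Gv\|_\infty>3DH\eta$ for every such $v$. Moving the outliers off $\Gamma$ changes each entry of $v$ by at most $H\eta$, and each entry of $\mathbf Gv$ by at most $DH\eta$. This proves (12). The bound on the entries of $\mathbf A$ is immediate. ∎

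*Remark.* With a zero background and $V=[\gamma,1-\gamma]$, the same proof applies to $\mathbf B=\mathbf I$ with $J=(n|\Gamma|)^{2k}$, and gives $m=O(k)$.

To cover larger noise levels, we show that

$$m^*([\gamma,1-\gamma])=O(k\log n)\quad\text{for all }\sigma\le1. \tag{14}$$

Let $\mathbf A$ have iid uniform entries in $\{0,1\}$. Among vectors $u$ with exactly $k$ nonzero entries from a $\gamma/(4k)$-grid, output the support of one maximizing

$$\frac1m\sum_i\cos\big(2\pi(Y_i-\langle\mathbf A_i,u\rangle)\big).$$

This score has mean $e^{-2\pi^2\sigma^2}\,\mathbb E\cos(2\pi\langle\mathbf A_1,\mathbf X-u\rangle)$. If $u$ is the grid approximation of the outlier part of $\mathbf X$, the inner product is within $\gamma/4$ of an integer, so the last expectation is at least $\cos(\pi\gamma/2)$.

If $u$ has the wrong support, some $j$ has $u_j\in[\gamma,1-\gamma]$ and $X_j\in\mathbb Z$. By independence of the entries of $\mathbf A_1$, the expectation is then at most $|\cos\pi u_j|\le\cos\pi\gamma$. The gap between the means is bounded below by a positive constant depending only on $\gamma$. Hoeffding's inequality and a union bound over at most $(5nk/\gamma)^k$ candidates give (14).

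#### 4) Putting the Results Together

In each application below, $D$ and $m$ are $O(k\log n)$, and hence at most $n$ by B2.

*Theorem 2.* The lower bound follows from (10) and from (9) with $\theta=p/q=1/2$, since $L\ge\varepsilon\log n$. For $\sigma>n^{-8}$, the upper bound is (14). For $\sigma\le n^{-8}$, apply Lemmas 3 and 4 with $H=2$ and $\kappa=\gamma/5$. Here $D=O(k\log n)$ and $\log|\Gamma|=O(\log(1/\sigma))$.

*Theorem 3(a).* The lower bound follows from (9) and $m^*\ge1$. For the upper bound, take $H=q$ and $\kappa=1/(5q)$, so that $D=O(k\log n/\log q)$. Use (13) when $n^{-8}<\sigma\le n^{-3}$, and Lemma 4 with $|\Gamma|=1$ when $\sigma\le n^{-8}$.

*Theorem 3(b).* Every $\theta$ has a rational approximation as required in (9), so $m^*(\{\theta\})=\Omega(k)$ always. The remaining claims follow from four observations.

- If $\theta$ is rational, (9) and (14) give $m^*(\{\theta\})\asymp k\log n$.

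- If $\theta$ is irrational, fix $H$ and put $\kappa=\frac15\min_{1\le h<H}\|h\theta\|_{\mathbb Z}>0$. For large $n$, (13) gives $m^*(\{\theta\})\le5k\log n/\log H$. Since $H$ is arbitrary, $m^*(\{\theta\})=o(k\log n)$.

- If $\theta$ is irrational and not Liouville, there are $a,\omega>0$ with $\|h\theta\|_{\mathbb Z}\ge ah^{-\omega}$ for all $h\ge1$. Take $H=\lfloor n^{\beta/(2\omega+2)}\rfloor$ and $\kappa=aH^{-\omega}/5$. Then $\kappa/H\ge an^{-\beta/2}/5\ge2\eta$ for large $n$, and (13) gives $m^*(\{\theta\})=O(k)$.

- If $\theta$ is Liouville, fix an integer $t\ge1$ and choose $p/q$ with $q$ arbitrarily large and $|\theta-p/q|\le q^{-t(\beta+3)}$. At $n=q^t$, (9) applies and gives $m^*(\{\theta\})\ge c_1\varepsilon^2tk/(1+\beta)$. Since $t$ is arbitrary, $m^*(\{\theta\})/k$ is unbounded. ∎

## III. Conclusions

A binary background need not be recovered in order to locate the outliers within it, but it raises the total precision required of linear measurements from order $k\log n$ bits to order $k\log^2n$ bits. Adaptivity does not remove this cost, while a known outlier value that is poorly approximated by rationals does.

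We have not determined the leading constants, and our matching bounds assume $k\le n^{1-\varepsilon}$. Our decoders use exhaustive search, and we leave open whether the whole tradeoff in Theorem 2 can be attained with the computational efficiency of CSS.

## References

[1] J. Haupt, "Locating salient items in large data collections with compressive linear measurements," in *Proc. IEEE CAMSAP*, 2013.

[2] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, no. 3, 2010.

[3] S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, "Compressed sensing for finite-valued signals," *Linear Algebra Appl.*, vol. 532, 2017.

[4] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," arXiv:1910.10890.

[5] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inform. Theory*, vol. 55, no. 12, 2009.

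[6] C. Aksoylar and V. Saligrama, "Information-theoretic bounds for adaptive sparse recovery," arXiv:1402.5731.

[7] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," in *Proc. ACM-SIAM SODA*, 2010.

[8] M. Kapralov, J. Nelson, J. Pachocki, Z. Wang, D. P. Woodruff, and M. Yahyazadeh, "Optimal lower bounds for universal relation, and for samplers and finding duplicates in streams," in *Proc. IEEE FOCS*, 2017.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inform. Theory*, vol. 25, no. 2, 1979.

[10] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou, "Lifting linear sketches: Optimal bounds and adversarial robustness," arXiv:2503.19629.

[11] I. Z. Ruzsa, "Sumsets and entropy," *Random Structures & Algorithms*, vol. 34, no. 1, 2009.

[12] B. Bukh, "Sums of dilates," *Combin. Probab. Comput.*, vol. 17, no. 5, 2008.

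[13] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inform. Theory*, vol. 61, no. 1, 2015.

[14] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.
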